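# Perfectly Secure Communications Over the Gaussian Two-Way Wiretap Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real Gaussian two-way wiretap channel under Shannon's perfect secrecy criterion, which requires the eavesdropper's observation to be exactly independent of the messages. The users share no key and obey average power constraints. When the eavesdropper's gain matrix is static and lies in an arbitrary set, we determine the capacity region to within 8 bits per transmit antenna. To that accuracy, it equals the weak secrecy region against a noiseless eavesdropper. We then let her gains change arbitrarily every $T$ symbols, at known instants. If the legitimate links have full column rank, perfect secrecy is possible exactly when her number of antennas is smaller than both $T$ and the total number of transmit antennas. We give inner and outer bounds on the degrees of freedom, which coincide in cases specified by the Hurwitz–Radon numbers. For single antennas and even $T$, an explicit scheme comes within 3 bits of the sum capacity without any knowledge of the eavesdropper's gains.

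## I. INTRODUCTION

Shannon [1] called a cipher perfect when the cryptogram is independent of the message. Physical-layer security [2]–[4] dispenses with his secret key, but it settles for a leakage that vanishes only with the block length. For a single transmit antenna in Gaussian noise, this concession cannot be avoided. Gaussian convolution is injective, so a message that is independent of the eavesdropper's observation is also independent of the transmitted signal.

In the two-way wiretap channel, the eavesdropper hears a superposition of two signals, and superposition is not injective. Tekin and Yener [5] used this interference for cooperative jamming, and He and Yener [6] and El Gamal *et al.* [7] added feedback. These works use weak secrecy. Pierrot and Bloch [8] obtained strong secrecy and observed that the jamming noise can also serve as a source of secret keys. Hayashi and Chen [9], [10] refined the leakage bounds. He and Yener [11] found the degrees of freedom under strong secrecy when the eavesdropper's gains are unknown and arbitrarily varying, and showed that the variation costs nothing.

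The closest work on exactly zero leakage is that of Vatedka, Kashyap and Thangaraj [12]. They hide each of two messages from a relay that hears the sum of two signals, using distributions with compactly supported characteristic functions. Their method applies to single-antenna users who know the eavesdropper's gains, but a fixed code of this kind is perfectly secure only for particular gains [13]. Over finite fields, rank-metric codes provide perfect secrecy against unknown linear observations [14]. Full-duplex key agreement is studied in a different model, based on sparse signals, in [15].

In this paper, we determine approximately the price of perfect secrecy on the Gaussian two-way channel. Against a static eavesdropper, the users lose the benefit of her noise and a bounded number of additional bits, even if they do not know her gains. Against an eavesdropper whose gains vary, they can also lose degrees of freedom. We rely on three strategies:

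- *Band-limited cooperative jamming*, which extends the idea of [12] by randomizing at the receivers as well as at the transmitters. Secrecy against a continuum of eavesdroppers then reduces to finitely many linear equations.
- *Exact key generation*, which solves these equations with nearly deterministic local maps. The keys are exactly secret even though the users sometimes decode incorrectly.
- *Analog key generation*, which forms keys from integer combinations of the transmitted signals modulo one. It requires the eavesdropper's gains to be constant for only a few symbols.

Section II defines the model. Section III gives outer bounds and introduces band-limited jamming. Section IV treats static eavesdroppers, Section V time-varying ones, and Section VI single-antenna terminals. Section VII lists open questions.

## II. PROBLEM STATEMENT

*Notation:* Logarithms are in base 2, $[x]^+\triangleq\max(x,0)$, and $\mathbb T\triangleq\mathbb R/\mathbb Z$. We set $\chi(x)\triangleq\exp(2\pi\sqrt{-1}\,x)$ and write $\hat\mu(\omega)\triangleq\int\chi(\langle\omega,x\rangle)\,d\mu(x)$ for the Fourier transform. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\infty$ are entrywise. A sequence $X^n$ is identified with the matrix whose columns are $X^{(1)},\dots,X^{(n)}$.

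Alice (user 1) and Bob (user 2) have $k_1$ and $k_2$ transmit antennas, and $k\triangleq k_1+k_2$. They operate in full duplex, know the gains between them, and subtract their own signals. Eve is passive. A singular value decomposition of each link and a scaling of the inputs bring the channel to the following form.

*Definition 1:* The *Gaussian two-way wiretap channel* has input $X=(X_1,X_2)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$ and outputs
$$Y_2=H_1X_1+N_2,\qquad Y_1=H_2X_2+N_1,\qquad Z=GX+N_e, \tag{1}$$
where $H\triangleq\operatorname{diag}(H_1,H_2)=\operatorname{diag}(s_1,\dots,s_k)$ with $s_j\ge0$. The three noises are mutually independent and i.i.d. in time. $N_1$ and $N_2$ are standard Gaussian, and $N_e$ is Gaussian with an arbitrary, possibly zero, covariance. The inputs satisfy $\frac1n\sum_t\mathbb E\|X_i^{(t)}\|^2\le k_i$.

With single antennas and powers $\rho_1,\rho_2$, we have $s_i^2=\rho_i$. The channel of [8] corresponds to $G=(\sqrt{h_1\rho_1},\sqrt{h_2\rho_2})$.

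*Definition 2:* Let $\mathcal G$ be a nonempty set of real matrices with $k$ columns. A sequence $G^{(1)},\dots,G^{(n)}$ in $\mathcal G$ has *coherence time* $T$ if it is constant on each block $\{(b-1)T+1,\dots,bT\}$. The static case is $T=\infty$. The users know $\mathcal G$, $T$ and the block boundaries, but not the sequence. We write $\mathcal G_{k_e}$ for the set of all $k_e\times k$ matrices.

*Definition 3:* In a code of length $n$ and rates $(R_1,R_2)$, user $i$ has a uniform message $M_i$ of $\lceil nR_i\rceil$ bits and local randomness, all mutually independent. Each input is a function of its sender's message, randomness and past outputs. Each user finally estimates the other's message. We write $M=(M_1,M_2)$.

*Definition 4:* The *perfect secrecy region* $\mathcal R^{\rm P}(\mathcal G,T)$ is the closure of the set of rate pairs of code sequences with vanishing error probability and
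$$\mathbb I(M;Z^n)=0$$
for every code in the sequence and every gain sequence of coherence time $T$. The *noiseless weak secrecy region* $\mathcal R^{\rm W}(\mathcal G,T)$ is defined with $N_e=0$ and the weaker requirement $\mathbb I(M;Z^n)=o(n)$, uniformly over these gain sequences.

Let $d_j\triangleq\sqrt{1+s_j^2}$ and $D\triangleq\operatorname{diag}(d_1,\dots,d_k)$. Our results involve
$$C_i\triangleq\tfrac12\log\det(I+H_i^2),\qquad \Gamma(G)\triangleq\tfrac12\log\det(U^{\mathsf T}D^2U),\qquad \Gamma(\mathcal G)\triangleq\inf_{G\in\mathcal G}\Gamma(G), \tag{2}$$
where the columns of $U$ are an orthonormal basis of $\ker G$. An empty determinant equals one.

## III. BAND-LIMITED COOPERATIVE JAMMING

### A. A Fourier Criterion and Outer Bounds

*Lemma 1:* Let $\mu_m$ be the law of $X^n$ given $M=m$. For a given gain sequence, $\mathbb I(M;Z^n)=0$ if and only if $\hat\mu_m(\Omega)$ does not depend on $m$ whenever, for every $t$, column $t$ of $\Omega$ lies in the row space of $G^{(t)}$.

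*Proof:* Eve's noise is independent of $(M,X^n)$. Given $M=m$, the Fourier transform of the law of $Z^n$ at $(\omega_t)_t$ is therefore $\hat\mu_m\big((G^{(t)\mathsf T}\omega_t)_t\big)$ times a nonzero Gaussian factor that does not depend on $m$. ∎

Perfect secrecy thus does not depend on Eve's noise, and $\mathcal R^{\rm P}\subseteq\mathcal R^{\rm W}$. From now on, we take $N_e=0$.

*Lemma 2:* (Outer bounds) Consider codes with vanishing error probability and, for each $n$, arbitrary matrices $G^{(1)},\dots,G^{(n)}$ such that $\mathbb I(M;Z^n)=o(n)$.

- (a) $R_i\le C_i+k$ and $R_1+R_2\le\limsup\frac1n\sum_t\Gamma(G^{(t)})+k$.
- (b) If $Z^n=X^n$, then $R_1=R_2=0$.
- (c) If $k_1=k_2=1$ and $Z^n=X_1^n$, then $R_1+R_2\le C_2$. The same holds with the users exchanged.

*Proof:* See Appendix A. ∎

### B. The Jamming Distribution

Let
$$f(x)\triangleq\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2}=\left(\int_{-1/4}^{1/4}2\cos(2\pi\omega)\,\chi(\omega x)\,d\omega\right)^2 .$$
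By Parseval's identity, $f$ is a symmetric probability density of variance one. Moreover,
$$\hat f(\omega)=0\quad\text{for }|\omega|\ge\tfrac12. \tag{3}$$
The periodizations of $f(x)$ and $x^2f(x)$ converge uniformly, and by (3) their nonconstant Fourier coefficients vanish. Hence, for every $u\in\mathbb T$,
$$\sum_{x\in u+\mathbb Z}f(x)=\sum_{x\in u+\mathbb Z}x^2f(x)=1 .$$

Following [12], we define the *lift* of $u$ as a random point $x\in u+\mathbb Z$ chosen with probability $f(x)$. A lift always has unit power. If $u$ has density $p$ on $\mathbb T$, its lift has density $f(x)\,p(x\bmod1)$.

*Lemma 3:* Let $X^n$ have i.i.d. entries of density $f$, and let $\lambda\in\mathbb Z^{k\times n}$. Suppose that, for some $t$, column $t$ of $\lambda$ is at $\|\cdot\|_\infty$-distance at least $1/2$ from the row space of $G^{(t)}$. Then $\mathbb E[\chi(\langle\lambda,X^n\rangle)\,g(Z^n)]=0$ for every bounded measurable $g$.

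*Proof:* By uniqueness of Fourier transforms, it suffices to take $g(z^n)=\chi(\sum_t\langle\omega_t,z^{(t)}\rangle)$. The expectation is then $\prod_{j,t}\hat f\big(\lambda_{jt}+(G^{(t)\mathsf T}\omega_t)_j\big)$, and one factor vanishes by (3). ∎

## IV. EXACT KEY GENERATION AGAINST A STATIC EAVESDROPPER

For $\gamma\in\mathbb R$, let $\mathcal P(\gamma)$ be the set of nonnegative pairs such that
$$R_1\le[C_1+\gamma]^+,\qquad R_2\le[C_2+\gamma]^+,\qquad R_1+R_2\le[\Gamma(\mathcal G)+\gamma]^+ .$$

*Theorem 1:* For all antenna numbers, all legitimate gains and every set $\mathcal G$,
$$\mathcal P(-7k)\subseteq\mathcal R^{\rm P}(\mathcal G,\infty)\subseteq\mathcal R^{\rm W}(\mathcal G,\infty)\subseteq\mathcal P(k).$$

*Remark:* For the channel of [8], with $h_1\rho_1+h_2\rho_2>0$,
$$\Gamma(G)=\frac12\log\left(1+\frac{(h_1+h_2)\rho_1\rho_2}{h_1\rho_1+h_2\rho_2}\right).$$
If only Eve's number of antennas $k_e\le k$ is known, eigenvalue interlacing shows that $\Gamma(\mathcal G_{k_e})$ is the sum of the $k-k_e$ smallest values of $\log d_j$.

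*Remark:* The key exchange of [6]–[8] cannot be used as a black box here. A user who has decoded incorrectly encrypts with a wrong key, which may be correlated with Eve's observation. However rare, this event would destroy perfect secrecy. We therefore include the decoding errors in the equations that define the keys.

*Proof of Theorem 1:* The last two inclusions follow from Lemma 1 and from Lemma 2(a) applied to each $G\in\mathcal G$. We prove the first.

*Modulation:* To send $u\in\mathbb T$ on antenna $j$, its owner transmits the lift of $u+\xi/(2d_j)$. The other user maps the corresponding output $y$ to
$$v=y/s_j+\xi'/(2d_j)\bmod1 .$$
Here $\xi$ and $\xi'$ are fresh local samples of $f$. If $s_j=0$, the receiver draws $v$ uniformly instead.

For $s_j>0$, this is an additive-noise channel on $\mathbb T$ whose noise has variance $s_j^{-2}+d_j^{-2}/2$ before reduction. Reduction modulo one does not increase differential entropy, so the capacity is at least
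$$\left[-\tfrac12\log\big(2\pi e\,(s_j^{-2}+d_j^{-2}/2)\big)\right]^+\ge\log d_j-\tfrac12\log27 .$$
This inequality is trivial if $d_j^2\le27$, and otherwise follows from $2\pi e(3/2+1/26)<27$. The capacity $r_i$ of the $k_i$ torus channels of user $i$ therefore satisfies
$$r_i\ge C_i-2.4\,k_i. \tag{4}$$

By (3), the density of $\xi/(2d_j)\bmod1$ is a trigonometric polynomial of degree less than $d_j$. The density of $v$ given the transmitted value $x$ is also such a polynomial in $x$. Hence, given $u$, the joint density of $(x,v)$ is $f(x)$ times a trigonometric polynomial in $x$ of degree less than $2d_j$.

In view of Lemma 3, the frequencies that matter to Eve are
$$\Lambda(G)\triangleq\left\{\lambda\in\mathbb Z^k:\ |\lambda_j|<2d_j\ \text{for all }j,\ \ \operatorname{dist}_\infty(\lambda,\text{row space of }G)<\tfrac12\right\}.$$

*Lemma 4:* $\log|\Lambda(G)|\le C_1+C_2-\Gamma(G)+4.4\,k$.

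*Proof:* See Appendix B. ∎

Let $L\triangleq\max_{G\in\mathcal G}\log|\Lambda(G)|$ and $\Lambda_n\triangleq\bigcup_{G\in\mathcal G}\Lambda(G)^n$. All the sets $\Lambda(G)$ lie in one finite box, so only finitely many of them are distinct. Thus
$$|\Lambda_n|\le c\,2^{nL} \tag{5}$$
with $c$ independent of $n$. This is where we use the assumption that Eve is static.

*Code creation:* Let $(R_1,R_2)\ne(0,0)$ belong to $\mathcal P(-7k)$. By (4) and Lemma 4, we can choose rates $r_i'\ge R_i$, each either zero or smaller than $r_i$, such that
$$R_1+R_2<r_1'+r_2'-L. \tag{6}$$
Take ordinary channel codes of length $n$ and rates $r_i'$ for the torus channels, with total error probability $\epsilon_n\to0$.

In one *round*, the users send independent uniform strings $W_1,W_2$ of $\lceil nr_1'\rceil$ and $\lceil nr_2'\rceil$ bits. Alice ends the round with $A=(W_1,\hat W_2)$ and Bob with $B=(\hat W_1,W_2)$. For any values $a,b$, integrating the joint densities above over the decoding sets gives
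$$\mathbb P(A=a,\,B=b,\,X^n\in dx)=\prod_{j,t}f(x_{jt})\sum_\lambda c_{ab}(\lambda)\,\chi(\langle\lambda,x\rangle)\,dx. \tag{7}$$
The sum is over $\lambda\in\mathbb Z^{k\times n}$ with $|\lambda_{jt}|<2d_j$, and the coefficients do not depend on $G$.

*Key generation:* We use a standard property of polytopes, which was applied to perfect privacy in [16].

*Lemma 5:* Let $(v_a)_{a\in\mathcal A}$ be finitely many vectors in $\mathbb R^\Delta$, and let $q\ge1$ be an integer. There is a stochastic map $\alpha(\kappa|a)$, with $\kappa\in\{1,\dots,q\}$, such that
$$\sum_a\alpha(\kappa|a)v_a=\frac1q\sum_av_a\quad\text{for all }\kappa,$$
and $\alpha(\cdot|a)$ is deterministic for all but at most $q\Delta$ values of $a$.

*Proof:* The stochastic maps satisfying these equations form a polytope, which contains the uniform map. It is defined by nonnegativity and $|\mathcal A|+q\Delta$ equations, so a vertex has at most $|\mathcal A|+q\Delta$ nonzero entries. Every $a$ accounts for at least one of them, and every nondeterministic $a$ for at least two. ∎

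Let $q_i=2^{\lceil nR_i\rceil}$. We apply Lemma 5 twice, treating complex vectors as real vectors of twice the dimension.

- With $q=q_1$ and $v_a=\big(\sum_bc_{ab}(\lambda)\big)_{\lambda\in\Lambda_n}$, we obtain a map $\alpha$.
- With $q=q_2$ and $v_b=\big(\sum_a\alpha(\kappa_1|a)c_{ab}(\lambda)\big)_{\kappa_1,\,\lambda\in\Lambda_n}$, we obtain a map $\beta$.

For all $\kappa_1,\kappa_2$ and all $\lambda\in\Lambda_n$, we then have
$$\sum_{a,b}\alpha(\kappa_1|a)\beta(\kappa_2|b)\,c_{ab}(\lambda)=\frac1{q_1q_2}\sum_{a,b}c_{ab}(\lambda). \tag{8}$$
Alice draws $K_1$ from $\alpha(\cdot|A)$, and Bob draws $K_2$ from $\beta(\cdot|B)$.

*Probability of error analysis:* Bob estimates $K_1$ by applying $\alpha$ to $B$, and Alice estimates $K_2$ by applying $\beta$ to $A$. Both succeed if $A=B=(W_1,W_2)$ and both maps are deterministic at that point. Since $(W_1,W_2)$ is uniform, the failure probability is at most
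$$\epsilon_n+4q_1q_2|\Lambda_n|\,2^{-n(r_1'+r_2')},$$
which vanishes by (5) and (6).

*Leakage analysis:* Fix $G\in\mathcal G$ and a bounded measurable $g$. Multiply (7) by $\alpha(\kappa_1|a)\beta(\kappa_2|b)g(Gx)$, sum over $a,b$, and integrate. By Lemma 3, only the terms with $\lambda\in\Lambda_n$ contribute. By (8),
$$\mathbb E\big[\mathbb 1\{K_1=\kappa_1,K_2=\kappa_2\}\,g(Z^n)\big]=\frac{\mathbb E[g(Z^n)]}{q_1q_2}.$$
The pair $(K_1,K_2)$ is therefore exactly uniform and independent of $Z^n$.

*Conclusion:* Run $\ell$ rounds, the first with fresh uniform strings. In each later round, user $i$ forms $W_i$ by adding $\lceil nR_i\rceil$ message bits to its own key $K_i$ from the previous round, modulo two, and appending fresh uniform bits.

Fix all message bits. Suppose that $(W_1,W_2)$ in some round is uniform and independent of Eve's earlier observations. By the leakage analysis, the keys of that round are uniform and independent of her observations up to and including that round. The same is then true of the next pair $(W_1,W_2)$. By induction, her observations in the $\ell$ rounds are i.i.d., with a law that does not depend on the messages.

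The error bound above applies to every round, and every antenna has unit power. The rates tend to $(1-1/\ell)R_i$ as $n\to\infty$, and $\ell$ is arbitrary. ∎

## V. ANALOG KEY GENERATION AGAINST A TIME-VARYING EAVESDROPPER

We now let $\mathcal G=\mathcal G_{k_e}$, with $k_e\ge1$, and $T<\infty$. We assume that both legitimate links have full column rank, and write $s_j=\sigma_j\sqrt\rho$ with fixed $\sigma_j>0$. The *degrees of freedom region* $\mathcal D$ is the set of limits, as $\rho\to\infty$, of $(R_1,R_2)/(\frac12\log\rho)$ with $(R_1,R_2)\in\mathcal R^{\rm P}(\mathcal G_{k_e},T)$.

Let $\nu$ be the largest dimension of a linear space of real $k\times T$ matrices whose nonzero elements all have rank greater than $k_e$. Let
$$\bar\nu\triangleq\max(k,T)\,[\min(k,T)-k_e]^+$$
be the Singleton bound for rank-metric codes, and define
$$\mathcal D(x)\triangleq\{(\delta_1,\delta_2):\ 0\le\delta_i\le k_i,\ \ \delta_1+\delta_2\le x/T\}.$$
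If $b$ is an odd multiple of $2^{4p+q}$ with $0\le q\le3$, its Hurwitz–Radon number is $\mathrm{HR}(b)\triangleq8p+2^q$.

*Theorem 2:* If $k_e\ge\min(k,T)$, then $\mathcal R^{\rm P}(\mathcal G_{k_e},T)=\{(0,0)\}$ for every $\rho$. Otherwise, both users achieve positive rates for every $\rho>0$, and
$$\mathcal D(\nu)\subseteq\mathcal D\subseteq\mathcal D(\bar\nu),\qquad \nu\ge(k-k_e)(T-k_e).$$
In this second case, $\mathcal D=\mathcal D(\bar\nu)$ whenever $k_e\in\{1,\min(k,T)-1\}$ and $\min(k,T)\le\mathrm{HR}(\max(k,T))$.

*Remark:* With two antennas at each user and one at Eve, the largest value of $\delta_1+\delta_2$ is exactly $0$, $2$, $8/3$ and $3$ for $T=1,2,3,4$. By Theorem 1, it is also $3$ for a static Eve. For the channel studied in [11], by contrast, time variation has no effect on the degrees of freedom under strong secrecy.

*Proof of Theorem 2:*

*Converse:* By Lemma 1, perfect secrecy means that $\hat\mu_m(\Omega)$ does not depend on $m$ whenever every $k\times T$ block of $\Omega$ has rank at most $k_e$. If $k_e\ge\min(k,T)$, this covers every $\Omega$. Then $X^n$ is independent of $M$, and Lemma 2(b) applies.

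Now let $k_e<\min(k,T)$. Letting Eve observe $k_e$ of the antennas, Lemma 2(a) gives $\delta_i\le k_i$ and $\delta_1+\delta_2\le k-k_e$.

A block that vanishes outside its first $k_e$ columns also has rank at most $k_e$. By Lemma 1 again, the code is perfectly secure against a virtual eavesdropper who observes *all* $k$ antennas during the first $k_e$ symbols of each block and nothing else. Applying Lemma 2(a) to her gives $\delta_1+\delta_2\le k(1-k_e/T)$. The smaller of the two bounds is $\bar\nu/T$.

*Key generation:* Let $\mathcal V$ be the closed cone of $k\times T$ matrices of rank at most $k_e$. Let $\Omega_1,\dots,\Omega_\nu$ be a basis of a space that meets $\mathcal V$ only at zero. By compactness, $\operatorname{dist}_\infty(\sum_lc_l\Omega_l,\mathcal V)$ has a positive minimum over Euclidean unit vectors $c$. This persists after a small perturbation that makes the $\Omega_l$ rational. Multiplying by a large common denominator, we obtain integer matrices such that
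$$\operatorname{dist}_\infty\Big(\sum_lc_l\Omega_l,\ \mathcal V\Big)\ge\tfrac12\quad\text{for all }c\in\mathbb Z^\nu\setminus\{0\}. \tag{9}$$

For a block $\mathbf X\in\mathbb R^{k\times T}$ of inputs, define
$$K_l\triangleq\langle\Omega_l,\mathbf X\rangle\bmod1,\qquad l=1,\dots,\nu .$$
Suppose that $\mathbf X$ has i.i.d. entries of density $f$. By (9) and Lemma 3, $\mathbb E[\chi(\langle c,K\rangle)g(G\mathbf X)]=0$ for all integer $c\ne0$, all $G\in\mathcal G_{k_e}$ and all bounded $g$. Hence $K$ is uniform on $\mathbb T^\nu$ and independent of $G\mathbf X$.

Each user estimates $K$ by using its own entries of $\mathbf X$ and replacing the others by $y/s_j$. The estimation error is a linear function of the receiver noise in that block, modulo one.

*Encoding:* Choose integers $\nu_i\le k_iT$ with $\nu_1+\nu_2\le\nu$. Assign disjoint sets of $\nu_1$ and $\nu_2$ indices $l$ to the two users. To each assigned index, reserve one entry of the block that belongs to its user.

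To send a data symbol $u_l\in\mathbb T$, the user adds to it its estimate of $K_l$ from the previous block, and transmits the lift of the sum in the reserved entry. All other entries, and the whole first block, are fresh samples of $f$.

*Leakage analysis:* Fix the data. Suppose that the current block has i.i.d. entries of density $f$ and is independent of Eve's earlier observations. Its key $K$ is then uniform and jointly independent of that block's receiver noise and of all her observations so far. The points lifted in the next block are therefore i.i.d. uniform and independent of these observations. By induction, Eve sees independent blocks $G\mathbf X$ whose laws do not depend on the data.

*Probability of error analysis:* The receiver divides the reserved entry by its gain and subtracts its own estimate of $K_l$. Modulo one, it obtains $u_l$ plus a Gaussian noise of variance $\eta_l=O(1/\rho)$.

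This noise involves only the receiver noises of two consecutive blocks. For a fixed $l$ and a fixed parity of the block index, the channel is thus memoryless. Its capacity is positive, because a wrapped Gaussian is not uniform, and it is at least
$$-\tfrac12\log(2\pi e\,\eta_l). \tag{10}$$
Using an ordinary code on each such channel gives $R_i\ge\frac{\nu_i}{2T}\log\rho-O(1)$. The vertices of $\mathcal D(\nu)$ have the form $(\nu_1/T,\nu_2/T)$, and time sharing gives the rest of the region.

*Spaces of matrices:* The lower bound on $\nu$ is Roth's construction [17]. On each diagonal of length $p>k_e$, place the values at $p$ distinct points of a polynomial of degree less than $p-k_e$. Set the other diagonals to zero. This space has dimension $(k-k_e)(T-k_e)$. In a nonzero element, the uppermost nonzero diagonal has more than $k_e$ nonzero entries, and they form the diagonal of a triangular submatrix.

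Finally, let $a=\min(k,T)$ and $b=\max(k,T)$, and transpose if necessary so that the matrices are $b\times a$. If $a\le\mathrm{HR}(b)$, there exist real $b\times b$ matrices $Q_1,\dots,Q_a$ such that $\sum_jx_jQ_j$ is invertible for every $x\ne0$ [18].

- For $k_e=1$, take the kernel of the map $(\omega_1,\dots,\omega_a)\mapsto\sum_jQ_j\omega_j$, where the $\omega_j$ are the columns. It has dimension at least $b(a-1)=\bar\nu$. It contains no rank-one matrix $yx^{\mathsf T}$, since $\sum_jx_jQ_jy\ne0$.
- For $k_e=a-1$, take the matrices $(Q_1y,\dots,Q_ay)$ with $y\in\mathbb R^b$. They have rank $a$ for $y\ne0$, and form a space of dimension $b=\bar\nu$. ∎

## VI. SINGLE-ANTENNA TERMINALS

In this section, $k_1=k_2=k_e=1$ and $\rho_1,\rho_2>0$. Here $C_i=\frac12\log(1+\rho_i)$ is the Shannon capacity of the link leaving user $i$, and we set $C_{\min}\triangleq\min(C_1,C_2)$. The users know nothing about Eve's two gains.

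### A. An Explicit Scheme Within 3 Bits of Capacity

*Theorem 3:* Let $T$ be even or infinite. Then $\mathcal R^{\rm P}(\mathcal G_1,T)$ contains every nonnegative pair with $R_1+R_2\le[C_{\min}-3]^+$. Every pair in the larger region $\mathcal R^{\rm W}(\mathcal G_1,T)$ satisfies $R_1+R_2\le C_{\min}$.

*Proof:* The outer bound is Lemma 2(c). For the inner bound, use the scheme of Section V on blocks of two symbols, with keys
$$K_1=X_1^{(1)}+X_2^{(2)}\bmod1,\qquad K_2=X_1^{(2)}-X_2^{(1)}\bmod1 .$$
The matrix $\begin{pmatrix}c_1&c_2\\-c_2&c_1\end{pmatrix}$ has both singular values equal to $\|c\|$, which is at least one for integer $c\ne0$. A $2\times2$ perturbation with entries smaller than $1/2$ in absolute value has operator norm less than one. Hence (9) holds.

Assign both keys to Alice. She then sends one data symbol per channel use, with noise variance $2/\rho_1+1/\rho_2\le3/\rho_{\min}$, where $\rho_{\min}=\min(\rho_1,\rho_2)$. By (10), she achieves the rate $\frac12\log\frac{\rho_{\min}}{6\pi e}$. If $C_{\min}>3$, then $\rho_{\min}>63$, and this rate exceeds $C_{\min}-3$ because $6\pi e<63$. The same holds for Bob, and time sharing completes the proof. ∎

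*Remark:* This scheme uses neither a wiretap code nor privacy amplification. Eve's observation has the same law for all data symbols, so any error-correcting code may be placed on top of it.

### B. Reaching the Shannon Capacity

Against a static eavesdropper, the gap disappears when the receiving user is powerful.

*Theorem 4:* For every $\rho_1>0$ and $0\le R<C_1$, we have $(R,0)\in\mathcal R^{\rm P}(\mathcal G_1,\infty)$ for all sufficiently large $\rho_2$.

The proof uses the two directions as two shares of the message, as in [19]. It also needs a channel code whose low-frequency content reveals nothing.

*Lemma 6:* Let $0<R<C_1$ and $0<\delta<1/2$. For all large $\ell$, with $q=\lceil2^{\ell R}\rceil$, there exist $\epsilon\in(0,1]$ and probability measures $(\mu_w)_{w\in\mathbb Z_q}$ on $\mathbb R^\ell$ such that:

- (a) $\int\|x\|^2d\mu_w\le\ell$;
- (b) if $w$ is uniform and Alice sends a sample of $\mu_w$, Bob recovers $w$ with error probability at most $\delta$;
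- (c) $\hat\mu_w(\omega)$ does not depend on $w$ when $\|\omega\|_\infty\le\epsilon$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 4:*

*Encoding:* We send a symbol $m\in\mathbb Z_q$ in a frame of $\ell+1$ channel uses. In the first use, Alice sends a sample of $f$, and Bob sends $\epsilon\xi$ with $\xi\sim f$. Bob and Alice compute, respectively,
$$K=\lfloor q\,(\xi\bmod1)\rfloor,\qquad \hat K=\left\lfloor q\left(\frac{Y_1}{\epsilon\sqrt{\rho_2}}\bmod1\right)\right\rfloor .$$
In the other $\ell$ uses, Alice sends a sample of $\mu_w$ with $w=m+\hat K$, while Bob sends i.i.d. samples of $f$.

*Leakage analysis:* Let $Z=aX_1+bX_2$. If $\epsilon|b|\le|a|$, then (3) gives $\hat f(a\omega)\hat f(c+\epsilon b\omega)=0$ for all real $\omega$ and all integers $c\ne0$. Thus $\xi\bmod1$ is uniform and independent of Eve's first observation. So are $\hat K$ and $w$, whatever $m$ is.

If $|a|<\epsilon|b|$, the Fourier transform of her last $\ell$ observations given $w$ is $\hat\mu_w(a\omega)\prod_t\hat f(b\omega_t)$. It vanishes unless $\|a\omega\|_\infty\le\epsilon$, so it does not depend on $w$. In both cases, the law of her whole frame does not depend on $m$.

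*Probability of error analysis:* Since $\xi\bmod1$ is uniform, $w$ is uniform, and $\mathbb P(K\ne\hat K)\le\delta$ for large $\rho_2$. Independent frames then form a memoryless channel on $\mathbb Z_q$ with error probability at most $2\delta$. By Fano's inequality, an outer code achieves the rate $((1-2\delta)\ell R-1)/(\ell+1)$. This can be made arbitrarily close to $C_1$. ∎

## VII. CONCLUSION AND PERSPECTIVES

Interference and feedback allow two users to reach Shannon's perfect secrecy without a key. Against a static eavesdropper, the rates are within a constant of those allowed by weak secrecy against her noiseless version. Against a time-varying one, the answer involves the geometry of low-rank matrices.

Several questions remain open. First, we have not determined the exact region at finite power. Second, the bounds of Theorem 2 do not always meet. For single antennas and odd $T\ge3$, they place the sum of the degrees of freedom between $1-1/T$ and $1$, whereas it equals $1$ for even $T$. Third, the key maps of Section IV come from linear programs of exponential size. Finally, our inputs are unbounded and our block boundaries are known, and the proofs do not cover peak power constraints or unknown boundaries.

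## APPENDIX A
## PROOF OF LEMMA 2

We use an auxiliary receiver, as in [20], [21]. Let $J^{(t)}=(J_1^{(t)},J_2^{(t)})$, where $J_i^{(t)}$ is a function of $X_i^{(t)}$ and fresh independent noise. Let $A_t$ and $B_t$ denote the message, randomness and first $t$ outputs of Alice and Bob, respectively.

*A bound on the equivocation:* The variable $J_1^{(t)}$ is generated from $A_{t-1}$ alone, and $J_2^{(t)}$ from $B_{t-1}$ alone. Conditioning on them in turn cannot increase mutual information [3], [4], so
$$\mathbb I(A_{t-1};B_{t-1}|J^t)\le\mathbb I(A_{t-1};B_{t-1}|J^{t-1}).$$
By the chain rule,
$$\mathbb I(A_t;B_t|J^t)=\mathbb I(A_{t-1};B_{t-1}|J^t)+\mathbb I(A_{t-1};Y_2^{(t)}|B_{t-1}J^t)+\mathbb I(Y_1^{(t)};B_t|A_{t-1}J^t).$$
The last two terms are at most $h(Y_i^{(t)}|J^{(t)})-h(N_i)$, for $i=2$ and $i=1$ respectively.

We also have $\mathbb I(A_0;B_0)=0$ and
$$\mathbb H(M|J^n)\le\mathbb I(A_n;B_n|J^n)+\mathbb H(M|A_n)+\mathbb H(M|B_n).$$
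Each user can decode both messages, so Fano's inequality yields
$$\mathbb H(M|J^n)\le\sum_{t=1}^n\sum_{i=1}^2\big[h(Y_i^{(t)}|J^{(t)})-h(N_i)\big]+o(n). \tag{11}$$

*Parts (b) and (c):* Take $J=Z$. The left side of (11) is then $n(R_1+R_2)-o(n)$. In (b), every term of the sum vanishes. In (c), the terms with $i=2$ vanish, and the others add up to at most $nC_2$ by the Gaussian entropy bound and concavity.

*Part (a):* As in [22], take an independent copy of the legitimate outputs, $J=HX+N'$, with $N'$ standard Gaussian. Then $Y_2-J_1$ and $Y_1-J_2$ have covariance $2I$, and (11) gives
$$\mathbb H(M|J^n)\le nk/2+o(n).$$

Since the noise $N'^n$ is independent of $(M,X^n)$,
$$\mathbb I(M;J^n|Z^n)\le\sum_t\big[h(J^{(t)}|Z^{(t)})-h(N')\big].$$
Fix $t$, and let $U$ be an orthonormal basis of $\ker G^{(t)}$. The vector $X-UU^{\mathsf T}X$ is a function of $Z$. Term $t$ is therefore at most $\frac12\log\det(I+FQ)$, where $F=U^{\mathsf T}H^2U$ and $Q=U^{\mathsf T}\mathbb E[XX^{\mathsf T}]U$.

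For positive semidefinite $F$ and $Q$,
$$\det(I+FQ)\le\det\big(I+F(I+Q)\big)=\det\big((I+Q)^{-1}+F\big)\det(I+Q)\le\det(I+F)\det(I+Q). \tag{12}$$
Here $\frac12\log\det(I+F)=\Gamma(G^{(t)})$. Moreover, $\frac12\log\det(I+Q)\le\frac k2\log(1+\mathbb E\|X^{(t)}\|^2/k)$, whose time average is at most $k/2$. The sum-rate bound now follows from
$$\mathbb H(M)\le\mathbb I(M;Z^n)+\mathbb I(M;J^n|Z^n)+\mathbb H(M|J^n).$$

Finally, $nR_1-o(n)\le\mathbb I(M_1;B_n)\le\sum_t[h(Y_2^{(t)})-h(N_2)]$. By (12) with $F=H_1^2$, this is at most $n(C_1+k_1/2)$. The bound on $R_2$ is symmetric. ∎

## APPENDIX B
## PROOF OF LEMMA 4

Let $E$ be the row space of $G$, let $V$ be an orthonormal basis of $E$, and let $\Pi=VV^{\mathsf T}$. Define a norm by
$$\|x\|_*^2\triangleq\|(2.5D)^{-1}\Pi x\|^2+\|x-\Pi x\|^2 .$$
Since $d_j\ge1$, we have $\|x\|_*\le\|x\|$.

The unit cubes centered at the points of $\Lambda(G)$ have disjoint interiors. Every point of such a cube can be written as $\omega+v$, where $\omega\in E$, $|\omega_j|\le2d_j+\frac12\le2.5\,d_j$, and $\|v\|_\infty\le1$. Hence $\|\omega+v\|_*\le2\sqrt k$.

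The Euclidean ball of radius $\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e)^{k/2}$. Comparing volumes gives
$$|\Lambda(G)|\le(8\pi e)^{k/2}\,2.5^{k}\det(V^{\mathsf T}D^{-2}V)^{-1/2}.$$
With $U$ as in (2), the matrix $(U\ V)$ is orthogonal. The Schur complement identity therefore gives
$$\det(U^{\mathsf T}D^2U)=\det(D^2)\det(V^{\mathsf T}D^{-2}V).$$
Thus $-\frac12\log\det(V^{\mathsf T}D^{-2}V)=C_1+C_2-\Gamma(G)$. The lemma follows because $\frac12\log(8\pi e)+\log2.5<4.4$. ∎

## APPENDIX C
## PROOF OF LEMMA 6

*A channel code:* Choose $p<1$ and $\gamma>0$ with $R+\gamma<\frac12\log(1+p\rho_1)$, and set $p'=(1+p)/2$. For each $w$, draw $\lceil2^{\gamma\ell}\rceil$ independent vectors from $\mathcal N(0,pI_\ell)$. Let $\pi_w'$ be uniform on these vectors and their negatives, and let $\Sigma_w$ be its second-moment matrix.

The codewords of every other index are Gaussian and independent of the transmitted codeword. Typical-set decoding of $w$ therefore has vanishing expected error probability.

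By Bernstein's inequality, a given entry of $\Sigma_w-pI$ exceeds $(1-p)/(2\ell)$ in absolute value with probability at most $2\exp(-c\,2^{\gamma\ell}/\ell^2)$, for some $c>0$. There are only $q\ell^2$ such entries. For large $\ell$, we can thus fix a codebook with error probability at most $\delta/3$ and $\Sigma_w\preceq p'I$ for all $w$.

*Matching the moments:* Let $\theta=\delta/3$. Let $\pi_w''$ be uniform on the $2\ell$ points obtained by multiplying the columns of $\big((p'I-(1-\theta)\Sigma_w)/\theta\big)^{1/2}$ by $\pm\sqrt\ell$. The measures
$$\pi_w\triangleq(1-\theta)\pi_w'+\theta\pi_w''$$
have finite support, mean zero and second-moment matrix $p'I$. Their decoding error probability is at most $2\delta/3$.

*Matching the low frequencies:* Let $\phi$ be a real Schwartz function with $\hat\phi=1$ on $[-1,1]^\ell$. Let $g$ be the probability density proportional to $(1+\|x\|)^{-\ell-3}$, which has a finite second moment. Set $\phi_\epsilon(x)=\epsilon^\ell\phi(\epsilon x)$ and $g_\epsilon(x)=\epsilon^\ell g(\epsilon x)$.

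The signed measure $\pi_w-\pi_0$ has finite support and annihilates all polynomials of degree at most two. Expand $\phi(\epsilon x-\epsilon y)$ to second order in $y$. Since the third derivatives of $\phi$ decay rapidly,
$$|((\pi_w-\pi_0)*\phi_\epsilon)(x)|\le c'\epsilon^3g_\epsilon(x)$$
for all $w$, all $x$ and all $\epsilon\le1$, with $c'$ independent of these three. Consequently,
$$\mu_w\triangleq\frac{\pi_w-(\pi_w-\pi_0)*\phi_\epsilon+c'\epsilon^3g_\epsilon}{1+c'\epsilon^3}$$
is a probability measure.

For $\|\omega\|_\infty\le\epsilon$, its Fourier transform equals $(\hat\pi_0+c'\epsilon^3\hat g_\epsilon)/(1+c'\epsilon^3)$, which proves (c). Its second moment is at most $p'\ell+2c'\epsilon\int\|x\|^2g$. Since $\mu_w\ge\pi_w/(1+c'\epsilon^3)$, its decoding error probability is at most $2\delta/3+c'\epsilon^3$. Taking $\epsilon$ small proves (a) and (b). ∎

## REFERENCES

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

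[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] E. Tekin and A. Yener, "The general Gaussian multiple access and two-way wire-tap channels: Achievable rates and cooperative jamming," arXiv:cs/0702112.

[6] X. He and A. Yener, "The role of feedback in two-way secure communications," arXiv:0911.4432.

[7] A. El Gamal, O. O. Koyluoglu, M. Youssef, and H. El Gamal, "The two-way wiretap channel: Achievable regions and experimental results," arXiv:1006.0778.

[8] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," arXiv:1010.0177.

[9] M. Hayashi and Y. Chen, "Non-adaptive coding for two-way wiretap channel with or without cost constraints," arXiv:2310.13881.

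[10] Y. Chen and M. Hayashi, "Adaptive coding for two-way wiretap channel under strong secrecy," arXiv:2406.16662.

[11] X. He and A. Yener, "Gaussian two-way wiretap channel with an arbitrarily varying eavesdropper," in *Proc. IEEE GLOBECOM Workshops*, 2011.

[12] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392.

[13] S. Vatedka and N. Kashyap, "Nested lattice codes for secure bidirectional relaying with asymmetric channel gains," in *Proc. IEEE Inf. Theory Workshop*, 2015.

[14] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] G. Wunder, A. Flinth, D. Becker, and B. Groß, "Perfectly secure key agreement over a full duplex wireless channel," arXiv:2404.06952.

[16] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711.

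[17] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[18] J. Radon, "Lineare Scharen orthogonaler Matrizen," *Abh. Math. Sem. Univ. Hamburg*, vol. 1, 1922.

[19] Ç. Çapar, D. Goeckel, B. Liu, and D. Towsley, "Secret communication in large wireless networks without eavesdropper location information," in *Proc. IEEE INFOCOM*, 2012.

[20] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[21] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[22] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.
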